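# Patching under a Causal Mask: A Fractional Power Law at Depth Two and No Penalty at Depth Three

Claude

*Autonomous unpublished manuscript*

## Abstract

Many time series foundation models pack $p$ consecutive steps into one token. For in-context linear regression, such patching is known to multiply the error of a single unbiased linear attention head by order $p$. We determine the penalty at every depth for causal linear attention with positional embeddings, allowing arbitrary width and weights. With $d$ covariates, $h\ge2$ heads per layer and a long context, the penalty has order $p$ for one layer, $p^{1-1/\lceil d/h\rceil}$ for two layers, and $1$ for three layers. Three single-head layers even attain the asymptotic Bayes risk. The fractional exponent arises because one head can store several statistics at different numerical scales, which other tokens then separate. We prove that no two-layer network does better, using a simultaneous singular value truncation for spaces of matrices. Without either the mask or the positional embeddings, no fixed number of layers and heads removes the penalty for all $d$.

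## 1. Introduction

In in-context regression, a model receives $n$ pairs of covariates and labels generated by an unknown function, and must predict the label of a new covariate. This is the simplest case of forecasting with series-specific covariates. Forecasting models usually shorten their input by patching, so that each of $N=n/p$ tokens holds $p$ steps.

Anonymous (2024) showed that patching can waste most of the context. For linear regression in dimension $d$ with noise variance $\sigma^2$, an unbiased transformer with one linear attention head and one layer has error at least $\sigma^2dp/(2n)$. Least squares achieves about $\sigma^2d/n$.

The models in their experiments are causal and have up to four layers. In a one-layer model the mask plays no role, because the query comes last and sees everything. We ask what patching costs once the model is deep enough for the mask to matter.

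It turns out that the mask is a computational resource. Together with positional embeddings, it lets a head apply a different linear functional at each position, and three single-head layers can then use the whole context. Two layers achieve an intermediate rate: in effect, they learn from $p^{1/\lceil d/h\rceil}$ of the $p$ examples in each patch. The matching bounds for two layers are our main technical result.

## 2. Related Work

Patching was popularized by **PatchTST** (Nie et al., 2023) and is combined with causal attention in **TimesFM** (Das et al., 2024). Yehya et al. (2026) measure the effect of patch size on foundation models. Chen et al. (2026) study the statistical choice of patch length for attention-based forecasters. The closest result to ours is the one-layer bound of Anonymous (2024). We know of no published bounds on this penalty for deeper causal models.

Linear attention can implement gradient methods for in-context regression (Von Oswald et al., 2023; Ahn et al., 2023; Zhang et al., 2023). Depth lower bounds have been derived from ill-conditioning (Gatmiry et al., 2024) and from temporal dependence (Cole et al., 2025). Ding et al. (2024) find that causal attention converges to worse in-context solutions than unmasked attention. Our setting gives a separation in the opposite direction. Xing et al. (2024) show that a mask and positional encodings help to match covariates with labels stored in separate tokens.

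Several of our tools have earlier sources. We view causal linear attention as a running sum of outer products (Katharopoulos et al., 2020) and localize it by geometric decay, as in Sun et al. (2023). Separating quantities by powers of a small parameter is the idea behind border rank (Bini et al., 1979). Hessian rank was used for lower bounds by Mignon & Ressayre (2004). Lemma A.2 uses maximum-volume bases, also called barycentric spanners (Awerbuch & Kleinberg, 2008).

## 3. Patched Transformers with a Causal Mask

Draw $w\sim\mathcal N(0,I_d)$. For $t\in[N]$ and $j\in[p]$, independently draw $x_{tj}\sim\mathcal N(0,I_d)$ and $\eta_{tj}\sim\mathcal N(0,\sigma^2)$, where $\sigma>0$. Set $y_{tj}=\langle w,x_{tj}\rangle+\eta_{tj}$. With a fresh query $x\sim\mathcal N(0,I_d)$, the tokens are

$$z_t=(x_{t1},y_{t1},\dots,x_{tp},y_{tp})\in\mathbb R^r,\qquad z_{N+1}=(x,0,\dots,0),\qquad r=p(d+1).$$

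A causal linear transformer with $L$ layers and $h$ heads computes

$$g^0_t=Ez_t+\pi_t,\qquad g^l_t=g^{l-1}_t+\sum_{a=1}^h\sum_{s\le t}\langle g^{l-1}_s,A_{la}g^{l-1}_t\rangle\,V_{la}g^{l-1}_s,\qquad \hat y=\langle c,g^L_{N+1}\rangle. \tag{1}$$

The vectors $\pi_t$ are positional embeddings. Let $\mathcal R_{L,h}$ be the infimum of the risk $\mathbb E(\hat y-\langle w,x\rangle)^2$ over all widths and parameters. The parameters may depend on $p$ and $N$, and unbiasedness is not required.

We assume throughout that the context is long, meaning $N\ge2(d+1)^2p$. The symbols $\lesssim$ and $\asymp$ hide constants depending only on $d,\sigma,h,L$.

**Theorem 3.1.**

*(a) For every $h$, $\ \mathcal R_{1,h}\asymp p/n$.*

*(b) For every $h\ge2$,*
$$\mathcal R_{2,h}\asymp\frac{p^{\,1-1/\lceil d/h\rceil}}{n}.$$
*For one head, $\ p^{1-1/d}\lesssim n\mathcal R_{2,1}\lesssim p^{1-1/(d+1)}$.*

*(c) For every $L\ge3$ and $h\ge1$, $\ \mathcal R_{L,h}\asymp1/n$. Moreover, for each fixed $p$, $\ n\mathcal R_{L,h}\to\sigma^2d$ as $N\to\infty$.*

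(Proof in Appendix.)

Part (a) is a mild extension of the known bound to biased, multi-head models. Parts (b) and (c) are the new results. For $d=10$, the penalty grows with $p$ as follows.

| Heads | 2 | 3 | 4 | 5–9 | 10 or more |
|---|---|---|---|---|---|
| One layer | $p$ | $p$ | $p$ | $p$ | $p$ |
| Two layers | $p^{4/5}$ | $p^{3/4}$ | $p^{2/3}$ | $p^{1/2}$ | $1$ |
| Three layers | $1$ | $1$ | $1$ | $1$ | $1$ |

### 3.1. Three Layers

The natural estimate of $w_\ell$ averages $x_{tj\ell}\,y_{tj}$ over $t$ and $j$. It combines $p$ entries of the tokens' Gram matrix, all in different rows and columns.

The first layer gives each of the last $pd$ tokens one column of this matrix. Each token must then select an entry that depends on its position. The mask makes this possible: a head with constant values pairs its query with the running sum of its keys, and positional keys can make that sum any desired sequence. The third layer adds the selected entries. This network has width $O(pd)$ and bounded weights.

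### 3.2. Two Layers

The score of a token with itself is a quadratic form in its patch, and the mask allows the second layer to isolate it. Thus one first-layer head can serve one coordinate of $w$ with all $p$ examples. To serve two coordinates, give the head the form

$$\sum_{j\le m}x_{j1}y_j+\epsilon\sum_{j\le p}x_{j2}y_j,\qquad \epsilon\ll1.$$

Read directly, this supplies $m$ examples per token for $w_1$. To expose the second sum, the first must be subtracted. The next $m$ tokens can do so by computing one product each, which supplies about $p/m$ examples per token for $w_2$. The two rates balance at $m=\sqrt p$. With $k=\lceil d/h\rceil$ scales per head, they balance at $p^{1/k}$.

For the lower bound, we show that the Hessian of any two-layer prediction is a matrix of rank $O(N)$ plus a block matrix built from the first-layer score matrices. We truncate the score matrices at $k-1$ ranks. This imposes $h(k-1)<d$ linear conditions on a direction in $\mathbb R^d$. The network is insensitive to changes of $w$ in any direction satisfying them.

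## 4. Ablations

We now change one component at a time and answer three questions by proof. 1. Is the mask needed? 2. Are positional embeddings needed? 3. Does depth also help the shifted causal attention (SCA) of Anonymous (2024)?

For linear SCA, the inner sum in (1) becomes
$$\sum_{s<t}\langle g_s,Ag_t\rangle Vg_{s+1}+\langle g_t,Ag_t\rangle Vg_t.$$
We pair it with lagged patches: token $t$ keeps its covariates but holds the labels of patch $t-1$, with zeros for $t=1$.

**Theorem 4.1.** *Fix $L$ and $h$.*

*(a) If the sum in (1) runs over all tokens, the optimal risk is $\asymp p/n$.*

*(b) Suppose the mask is kept but $\pi_1=\dots=\pi_N$. There is $d_0(L,h)$ such that the optimal risk is $\asymp p/n$ whenever $d>d_0(L,h)$.*

*(c) With linear SCA on lagged patches, one layer has risk $\gtrsim p/n$, while three single-head layers achieve risk $\lesssim1/n$.*

(Proof in Appendix.)

Hence, for large $p$, three causal single-head layers outperform every unmasked model with a fixed number of layers and heads by a factor of order $p$.

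## 5. Conclusion

For causal linear attention, the cost of patching falls from $p$ to a fractional power of $p$ at depth two, and disappears at depth three. The exponent for two single-head layers remains undetermined within the range in Theorem 3.1(b).

Our results concern what attention-only networks can represent on independent regression examples. They do not cover softmax, feed-forward layers or training, and we have run no experiments. The two-layer upper bound uses a limit of diverging weights, so the optimal rate with bounded weights is also open.

## A. Theoretical results

Let $\mathsf x_{j\ell},\mathsf y_j\in\mathbb R^r$ be the coordinate vectors selecting $x_{j\ell}$ and $y_j$ from a patch. A quantity is *positional* if it depends only on the token index. Such quantities can be stored in $\pi_t$. In our constructions, heads write into previously empty coordinates.

For a matrix $X$ and a subspace $U$, write $X[U]=P_UXP_U$, where $P_U$ is the orthogonal projection. We use the Frobenius inner product and the elementary bounds

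$$\operatorname{rank}(X-X[U])\le2\operatorname{codim}U,\qquad |\langle X,Q\rangle|\le\sqrt{\operatorname{rank}X}\,\|X\|_F\|Q\|_{\rm op}. \tag{2}$$

In particular, a symmetric matrix whose quadratic form vanishes on $U$ has rank at most $2\operatorname{codim}U$.

Given $w$, each product $x_{tj\ell}y_{tj}$ has mean $w_\ell$ and variance $\sigma^2+\|w\|^2+w_\ell^2$. An average of $m$ such products from distinct examples therefore has mean squared error

$$(\sigma^2+d+1)/m. \tag{3}$$

### A.1. Upper bounds in Theorem 3.1

**One layer.** Use score $\langle x_{s1},x\rangle$ and value $y_{s1}/N$. By (3), the risk is $\lesssim1/N=p/n$. This construction needs neither a mask nor positional embeddings.

**Three layers.** Assign the last $pd$ context tokens bijectively to the pairs $(j,\ell)$, and call them *readers*. Put $G_t=t^{-1}\sum_{s\le t}z_sz_s^\top$.

1. The first layer has value $z_s$ and score $\langle z_s,b_t\rangle$, where $b_t$ is positional. Call its output $\rho_t$. At reader $(j,\ell)$, take $b_t=\mathsf x_{j\ell}/t$, so that $\rho_t=G_t\mathsf x_{j\ell}$.
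2. The second layer has value $1$ and score $\langle\kappa_s,\rho_t\rangle$. Choose positional keys $\kappa_s$, by taking successive differences, so that $\sum_{s\le t}\kappa_s=\mathsf y_j$ at reader $(j,\ell)$. The output there is $u_t=t^{-1}\sum_{s\le t}x_{sj\ell}y_{sj}$.
3. The third layer has value $u_s/p$. Its positional key is $e_\ell\in\mathbb R^d$ at reader $(j,\ell)$ and zero at non-readers. The last token queries with $x$.

The prediction is $\langle\hat w,x\rangle$, where $\hat w_\ell$ averages the outputs of the $p$ readers $(j,\ell)$. Given $w$, these outputs are independent and unbiased, and each averages at least $N/2$ products. By (3), the risk is at most $2d(\sigma^2+d+1)/n$.

**The optimal constant.** Fix $p$. Here $O(N^{-\alpha})$ denotes a bound in every $L^q$ norm with $q<\infty$.

Arrange the last $p(d+2)$ context tokens in $p$ consecutive groups. Group $j$ consists of an opening token, the $d$ readers $(j,\ell)$, and a closing token. Set $b_t=\pm\mathsf y_j/t$ at the opening and closing tokens respectively. In the second layer, give these tokens value $1$ and key $\pm2\mathsf y_j-\Pi\rho_t$, where $\Pi$ zeroes all label coordinates. All other tokens have value $0$.

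Throughout the groups, $G_t=G_N+O(1/N)$. Thus the keys of each completed group cancel up to $O(1/N)$, and reader $(j,\ell)$ obtains
$$u_t=\mathsf x_{j\ell}^\top G_N(2I-\Pi G_N)\mathsf y_j+O(1/N).$$

Let $\Gamma$ be the covariate block of $G_N$, and let $w^{(j)}\in\mathbb R^{pd}$ hold $w$ in slot $j$ and zeros elsewhere. Put $\zeta_j=N^{-1}\sum_{s\le N}(x_{s1},\dots,x_{sp})\eta_{sj}$. The main term of $u_t$ is entry $(j,\ell)$ of
$$(2I-\Gamma)(\Gamma w^{(j)}+\zeta_j)=w^{(j)}+\zeta_j-(I-\Gamma)^2w^{(j)}+(I-\Gamma)\zeta_j.$$

Both $I-\Gamma$ and $\zeta_j$ are $O(N^{-1/2})$. With the same third layer as before,
$$\hat w=w+\frac1n\sum_{s,j}x_{sj}\eta_{sj}+O(1/N).$$
So $n$ times the risk tends to $\sigma^2d$. Conversely, every predictor has at least the Bayes risk, which by Jensen's inequality satisfies
$$\mathbb E\operatorname{tr}\Big(I+\sigma^{-2}\sum_{s,j}x_{sj}x_{sj}^\top\Big)^{-1}\ge\frac{\sigma^2d}{n+\sigma^2}.$$
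Extra heads and layers can be set to zero. This proves part (c).

**Two layers, $h\ge2$.** Put $k=\lceil d/h\rceil$, $\mu=p^{1/k}$ and $m_i=\lceil\mu^i\rceil$. Distribute the $d$ coordinates among the heads, at most $k$ to each. Number the coordinates of each head by levels $1,2,\dots$. Let $a(\ell)$ and $i(\ell)$ be the head and level of coordinate $\ell$. For $\epsilon>0$, define quadratic forms
$$B_\ell(z)=\sum_{j\le m_{i(\ell)}}x_{j\ell}y_j,\qquad z^\top W_az=\sum_{\ell:\,a(\ell)=a}\epsilon^{i(\ell)}B_\ell(z).$$
Let $C_\ell(z)$ be the part of $z^\top W_{a(\ell)}z$ coming from levels below $i(\ell)$. Then

$$\epsilon^{-i(\ell)}\big(z^\top W_{a(\ell)}z-C_\ell(z)\big)\longrightarrow B_\ell(z)\qquad(\epsilon\to0). \tag{4}$$

A *cell of type $\ell$* is a run of consecutive tokens: one *anchor*, followed by one *helper* for each monomial of $C_\ell$. Write the monomial of helper $t$, including its coefficient, as $\langle\beta^1_t,z\rangle\langle\beta^2_t,z\rangle$. A cell has length at most $2k\mu^{i(\ell)-1}$. Since $N\ge2(d+1)^2p$, the context can hold $N_\ell\gtrsim N/\mu^{i(\ell)-1}$ cells of each type $\ell$, all disjoint.

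Let $\lambda$ be a large parameter. If $t$ is a helper with anchor $s$, put $b^a_t=\lambda^{N+1-s}\beta^a_t$ for $a=1,2$. Set all other $b^a_t$ to zero. First-layer head $a$ has score $z_s^\top(W_az_t+b^a_t)$. Its positional value is $\lambda^se_{\ell(s)}$ at an anchor of type $\ell(s)$, and zero elsewhere. It therefore writes
$$\Phi^a_t=\sum_{\text{anchors }s\le t}\lambda^s\,z_s^\top(W_az_t+b^a_t)\,e_{\ell(s)}.$$

As $\lambda\to\infty$:

- At an anchor $t$, $\ \lambda^{-t}\Phi^a_t\to(z_t^\top W_az_t)\,e_{\ell(t)}$.
- At a helper $t$ with anchor $s$, $\ \lambda^{-N-1}\Phi^a_t\to\langle\beta^a_t,z_s\rangle\,e_{\ell(s)}$ for $a=1,2$.
- At every non-helper, including the query, $\ \lambda^{-N-1}\Phi^a_t\to0$.

Put $\omega_\ell=\epsilon^{-i(\ell)}/(N_\ell m_{i(\ell)})$. The second layer uses two heads, whose outputs are added:

| Value of token $t$ | Score of token $t$ with the query |
|---|---|
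| $\lambda^{-t}\,\mathbb 1\{t\text{ is an anchor}\}$ | $\sum_\ell\omega_\ell x_\ell\,(\Phi^{a(\ell)}_t)_\ell$ |
| $-\lambda^{-N-1}\sum_\ell(\Phi^1_t)_\ell$ | $\lambda^{-N-1}\sum_\ell\omega_\ell x_\ell\,(\Phi^2_t)_\ell$ |

As $\lambda\to\infty$, the prediction tends to
$$\sum_\ell\omega_\ell x_\ell\sum_{\text{anchors }s\text{ of type }\ell}\big(z_s^\top W_{a(\ell)}z_s-C_\ell(z_s)\big).$$
Now let $\epsilon\to0$. By (4), the coefficient of $x_\ell$ becomes an average of $N_\ell m_{i(\ell)}\gtrsim N\mu$ products $x_{sj\ell}y_{sj}$.

Both limits are coefficientwise limits of polynomials of bounded degree, so the risks converge. By (3), $\mathcal R_{2,h}\lesssim1/(N\mu)=p^{1-1/k}/n$.

**Two layers, $h=1$.** Repeat the construction with $k=d+1$ types on one head, using
$$B_\ell(z)=\sum_{j\le m_\ell}(x_{j\ell}+y_j)^2,\qquad x_{j,d+1}:=0.$$
Each helper now takes one square of $C_\ell$, so one vector $\beta^1_t$ suffices. The single second-layer head has key $\lambda^{-N-1}\Phi^1_t$ and value
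$$\lambda^{N+1-t}\,\mathbb 1\{t\text{ is an anchor}\}-\lambda^{-N-1}\sum_\ell(\Phi^1_t)_\ell.$$
The same limits give averages $\bar B_\ell$ of $\gtrsim N\mu$ squares each, which the query can weight by any linear functions of $x$. The estimate $\hat w_\ell=(\bar B_\ell-\bar B_{d+1}-1)/2$ is unbiased and has error $\lesssim1/(N\mu)$. Its constant term is supplied by reading $x$ from the residual stream. ∎

### A.2. From Hessians to risk

For a polynomial $f$ of degree at most $D$ in a standard Gaussian vector $\xi$,

$$\mathbb E[f\,(\xi\xi^\top-I)]=\mathbb E\nabla^2f,\qquad \mathbb E\|\nabla f\|^2\le D\operatorname{Var}f,\qquad \mathbb E\|\nabla^2f\|_F^2\le D^2\operatorname{Var}f. \tag{5}$$

The identity is integration by parts. In the two inequalities, the Hermite component of degree $i$ contributes $i$ and $i(i-1)$ times its squared norm to the respective left sides.

Given $w$, the vectors $\xi_t=(x_{tj},\eta_{tj}/\sigma)_{j\le p}$ form a standard Gaussian $\xi\in\mathbb R^N\otimes\mathbb R^r$. Each context token $z_t$ is the same linear function of $\xi_t$, and we absorb that function into $E$. For a unit vector $v\in\mathbb R^d$, let
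$$Q_v=I_p\otimes\begin{pmatrix}0&v\\v^\top&0\end{pmatrix}.$$
This matrix is symmetric, traceless, linear in $v$, and has operator norm $1$.

**Lemma A.1.** *Let $\hat y$ be a polynomial of degree at most $D\ge1$ in the data and query. Given $w$ and $x$, write it as $f(\xi)$. Suppose that for every $w$ there is a unit vector $v$ such that, for every $x$,*

$$\langle\mathbb E\nabla^2f,\ I_N\otimes Q_v\rangle^2\le\mathcal I\ \mathbb E\|\nabla^2f\|_F^2. \tag{6}$$

*Then the risk is at least $\big(2D+D^2\mathcal I/(2\sigma^2)\big)^{-1}$.*

*Proof.* Let $\mathcal R(w)$ be the risk given $w$. The function $m(w)=\mathbb E[\hat y\,x\mid w]$ is a polynomial of degree at most $D$. Let $J(w)$ be its Jacobian. Bessel's inequality gives $\|m(w)-w\|^2\le\mathcal R(w)$. Applying (5) in the variable $w$ then gives
$$\mathbb E\|J(w)-I\|_F^2\le D\,\mathbb E\mathcal R(w).$$

The derivative of the log-likelihood in direction $v$ is
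$$S_v=\sigma^{-2}\sum_{t,j}\langle v,x_{tj}\rangle\eta_{tj}=\frac1{2\sigma}\xi^\top(I_N\otimes Q_v)\xi.$$
By (5) and (6), $(\mathbb E_\xi[fS_v])^2\le D^2\mathcal I\operatorname{Var}_\xi f/(4\sigma^2)$. Also $v^\top J(w)v=\mathbb E[\langle v,x\rangle\hat yS_v\mid w]$ and $\mathbb E_x\operatorname{Var}_\xi f\le\mathcal R(w)$. Cauchy–Schwarz in $x$ now yields
$$(v^\top J(w)v)^2\le\frac{D^2\mathcal I}{4\sigma^2}\mathcal R(w).$$

Since $1=v^\top(I-J)v+v^\top Jv$, every $w$ satisfies
$$1\le2\|J(w)-I\|_F^2+\frac{D^2\mathcal I}{2\sigma^2}\mathcal R(w).$$
Average over $w$. ∎

For all our networks we can take $D=3^L$. By (2), if the Hessian has rank at most $R$ everywhere, then (6) holds with $\mathcal I=R$.

### A.3. Simultaneous truncation

Suppose $\Theta\otimes W$ is close to a matrix of rank $R$. Deleting about $m$ leading singular directions of $W$ and $R/m$ of $\Theta$ leaves a small remainder. The next lemma extends this to sums of Kronecker products, where no common singular value decomposition is available.

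**Lemma A.2.** *Let $\mathcal W$ be a space of $r\times r$ matrices of dimension at most $q$. There are subspaces $U_m\subseteq\mathbb R^r$, for real $m\ge1$, that depend only on $\mathcal W$, satisfy $\operatorname{codim}U_m\le C_qm$, and have the following property.*

*For any $N\ge1$, suppose $X\in\mathbb R^{N\times N}\otimes\mathcal W$ and $\operatorname{rank}(M-X)\le R$. Then there are subspaces $T_m\subseteq\mathbb R^N$, increasing in $m$, such that*
$$\operatorname{codim}T_m\le C_qR/m,\qquad \|X[T_m\otimes U_m]\|_F\le C_q\|M\|_F.$$
*The constant $C_q$ depends only on $q$.*

*Proof.* **Step 1: subspaces of $\mathbb R^r$.** Start with $K_0=\mathbb R^r$. Given $K_j$, consider the compact set of linear functionals on $\mathcal W$ of the form
$$W\mapsto u^\top Wu',\qquad u,u'\in K_j,\quad \|u\|,\|u'\|\le1.$$
Choose from this set a basis of its span with maximum absolute determinant. By Cramer's rule, every functional in the set is a combination of these at most $q$ functionals with coefficients in $[-1,1]$. Let $F_j\subseteq K_j$ be the span of the at most $2q$ vectors defining them. Then

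$$\|W[K_j]\|_{\rm op}\le q\,\|W[F_j]\|_F\qquad(W\in\mathcal W). \tag{7}$$

Let $K_{j+1}$ consist of the vectors in $K_j$ orthogonal to $F_j$, $WF_j$ and $W^\top F_j$ for all $W\in\mathcal W$. The dimension drops by at most $\gamma=2q(2q+1)$. The spaces $F_j$ are mutually orthogonal, and the compression of every $W\in\mathcal W$ to $\bigoplus_jF_j$ is block diagonal.

The dimension drops strictly until all $W[K_j]$ vanish, after which $F_j=0$. Passing from $W[K_j]$ to $W[K_{j+1}]$ deletes at most $\gamma$ rows and $\gamma$ columns in a suitable orthonormal basis. Therefore

$$\|W[K_i]\|_F^2\le2\gamma\sum_{j\ge i}\|W[K_j]\|_{\rm op}^2. \tag{8}$$

Put $e(m)=\lfloor\log_2m\rfloor$ and $U_m=K_{2^{e(m)+1}}$. Its codimension is at most $2\gamma m$.

**Step 2: subspaces of $\mathbb R^N$.** The compression of $X$ to $\mathbb R^N\otimes\bigoplus_jF_j$ is block diagonal, with blocks $X_j=X[\mathbb R^N\otimes F_j]$. It is within Frobenius distance $\|M\|_F$ of a matrix of rank at most $R$, namely the compression of $X-M$. Keep its $R$ largest singular values. The Eckart–Young theorem gives decompositions $X_j=X_j'+X_j''$ with
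$$\sum_j\operatorname{rank}X_j'\le R,\qquad \sum_j\|X_j''\|_F^2\le\|M\|_F^2.$$

For each integer $e\ge0$, choose $j_e\in[2^e,2^{e+1})$ at which both $\operatorname{rank}X_j'$ and $\|X_j''\|_F^2$ are at most twice their averages over that interval. To find such an index, minimize the sum of the two ratios to the averages, reading $0/0$ as $0$. Then

$$\operatorname{rank}X'_{j_e}\le2^{1-e}R,\qquad \sum_e2^e\|X''_{j_e}\|_F^2\le2\|M\|_F^2. \tag{9}$$

Define
$$T_m=\{u:\ X'_{j_e}(u\otimes F_{j_e})=0\text{ for all }e\ge e(m)\}.$$
These spaces increase with $m$, and
$$\operatorname{codim}T_m\le\sum_{e\ge e(m)}2q\cdot2^{1-e}R\le16qR/m.$$

**Step 3: the remainder.** In an orthonormal basis of $T_m$, each $r\times r$ block of $X[T_m\otimes\mathbb R^r]$ belongs to $\mathcal W$. Apply (8) to every block, with $i=2^{e(m)+1}$. For $j\in[2^{e+1},2^{e+2})$ we have $K_j\subseteq K_{j_e}$, so (7) at index $j_e$ bounds the $j$th term. Summing over blocks gives
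$$\|X[T_m\otimes U_m]\|_F^2\le2\gamma q^2\sum_{e\ge e(m)}2^{e+1}\|X[T_m\otimes F_{j_e}]\|_F^2.$$
By the definition of $T_m$, each matrix on the right is a compression of $X''_{j_e}$. By (9), the right side is at most $8\gamma q^2\|M\|_F^2$. ∎

### A.4. Lower bounds in Theorem 3.1

Fix $w$, $x$ and $\xi$. Dots denote derivatives at $\theta=0$ along $\xi+\theta\Delta$, where $\Delta=(\Delta_1,\dots,\Delta_N)$. Put $\Delta_{N+1}=0$.

**One layer.** The function $f$ is a constant plus $h(N+1)$ products of two affine functions. Its Hessian has rank at most $2h(N+1)$. Lemma A.1 gives risk $\gtrsim1/N$, which proves part (a).

For two layers, put $W_a=E^\top A_{1a}E$ and $\mathcal W=\operatorname{span}\{W_a,W_a^\top:a\le h\}$. This space depends on $w$, but not on $x$ or $\xi$.

**Lemma A.3.** *For a two-layer network, at every $(x,\xi)$ there is $X\in\mathbb R^{N\times N}\otimes\mathcal W$ with $\operatorname{rank}(\nabla^2f-X)\lesssim N$.*

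*Proof.* Write $\alpha^a_{st}=\langle g^0_s,A_{1a}g^0_t\rangle$, $g_t=g^1_t$, $g_*=g^1_{N+1}$ and $c_b=V_{2b}^\top c$. Then
$$f=\langle c,g_*\rangle+\sum_{b=1}^h\sum_{t\le N+1}\langle c_b,g_t\rangle\langle g_t,A_{2b}g_*\rangle.$$
We impose three families of linear conditions on $\Delta$.

First, require $\langle c_b,\dot g_t\rangle=0$ for all $b,t$. These are $h(N+1)$ conditions.

Second, require $\dot\alpha^a_{s,N+1}=0$ for all $a,s$, and $\sum_s\alpha^a_{s,N+1}\Delta_s=0$ for all $a$. These are at most $h(N+1+r)$ conditions, and they imply $\dot g_*=0$.

Now all products of two first derivatives in $\ddot f$ vanish. Hence $\ddot f=\sum_t\langle u_t,\ddot g_t\rangle$, with vectors $u_t$ independent of $\Delta$. For $t\le N$, the vector $u_t$ lies in the span of the $2h$ vectors $c_b$ and $A_{2b}g_*$. All the $u_t$ together thus span at most $2h+1$ dimensions.

Third, require $\langle u_t,V_{1a}E\Delta_s\rangle=0$ for all $a,s,t$. These amount to at most $h(2h+1)N$ conditions. We have
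$$\ddot g_t=\sum_a\sum_{s\le t}\big(2(\Delta_s^\top W_a\Delta_t)V_{1a}g^0_s+2\dot\alpha^a_{st}V_{1a}E\Delta_s\big).$$
Under all three families of conditions, it follows that
$$\ddot f=2\sum_a\sum_{s\le t\le N}\langle u_t,V_{1a}g^0_s\rangle\,\Delta_s^\top W_a\Delta_t=\Delta^\top X\Delta$$
for a symmetric $X\in\mathbb R^{N\times N}\otimes\mathcal W$.

Since $r\le N$, the quadratic form of $\nabla^2f-X$ vanishes on a subspace of codimension $\lesssim N$. Apply (2). ∎

**Two layers.** Let $k=\lceil d/h\rceil$ and $\mu=p^{1/k}$. Apply Lemma A.2 to $\mathcal W$. Set $U^{(i)}=U_{\mu^i}$ for $1\le i<k$, and $U^{(k)}=0$. Since $r=(d+1)\mu^k$, we have $\operatorname{codim}U^{(i)}\lesssim\mu^i$ for every $i\le k$.

Because $h(k-1)<d$, there is a unit vector $v$ with

$$\langle W_a[U^{(i)}],Q_v\rangle=0\qquad(a\le h,\ i\le k). \tag{10}$$

As $Q_v$ is symmetric, (10) extends to all of $\mathcal W$. The vector $v$ does not depend on $x$ or $\xi$.

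Now fix $(x,\xi)$ and let $M=\nabla^2f$. Take $X$ from Lemma A.3 and the corresponding spaces $T_m$ from Lemma A.2. Set $T^{(0)}=0$, $T^{(i)}=T_{\mu^i}$ for $1\le i<k$, and $T^{(k)}=\mathbb R^N$. Let $Y_i$ be the orthogonal complement of $T^{(i-1)}$ in $T^{(i)}$. Then
$$\mathbb R^N=Y_1\oplus\dots\oplus Y_k,\qquad \dim Y_i\lesssim N/\mu^{i-1}.$$

Define
$$M_i=M[Y_i\otimes\mathbb R^r]-X[Y_i\otimes U^{(i)}].$$
Lemma A.2 gives $\|M_i\|_F\lesssim\|M\|_F$. Applying (2) within $Y_i\otimes\mathbb R^r$ gives
$$\operatorname{rank}M_i\le\operatorname{rank}(M-X)+2\dim Y_i\cdot\operatorname{codim}U^{(i)}\lesssim N\mu.$$

By (10), each $X[Y_i\otimes U^{(i)}]$ is orthogonal to $I_N\otimes Q_v$. Since $\sum_iP_{Y_i}=I_N$, we obtain
$$|\langle M,I_N\otimes Q_v\rangle|=\Big|\sum_{i=1}^k\langle M_i,I_N\otimes Q_v\rangle\Big|\lesssim\sqrt{N\mu}\,\|M\|_F.$$

This holds at every $(x,\xi)$, so (6) holds with $\mathcal I\lesssim N\mu$. Lemma A.1 gives $\mathcal R_{2,h}\gtrsim1/(N\mu)=p^{1-1/k}/n$ for every $h\ge1$. This completes the proof of Theorem 3.1. ∎

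### A.5. Proof of Theorem 4.1

The upper bounds in (a) and (b) follow from the one-layer construction in Section A.1.

**(a)** Let $\mathbf G$ be the matrix whose columns are the token states. An unmasked layer maps it to $\mathbf G+\sum_aV_a\mathbf G\mathbf G^\top A_a\mathbf G$. Thus $f$ is a sum of boundedly many scalar matrix products, each containing at most $3^L$ copies of $\mathbf G^0$ or its transpose.

View $\Delta$ as an $r\times(N+1)$ matrix, so that $\dot{\mathbf G}^0=E\Delta$. Every term of $\ddot f$ begins with $u^\top E\Delta$ or $u^\top\Delta^\top$, for some vector $u$ independent of $\Delta$. Each term therefore vanishes under at most $\max(N,r)=N$ linear conditions. The Hessian has rank $\lesssim N$, and Lemma A.1 gives risk $\gtrsim1/N$.

**(b)** Expand (1). The prediction is a sum of products of factors $\langle u,g^0_s\rangle$ and $\langle g^0_s,Ag^0_{s'}\rangle$, with at most $3^L$ embedded tokens in each product. Here $u$ and $A$ are products of weights, drawn from sets whose sizes depend only on $L,h$.

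Substitute $g^0_s=E\xi_s+\pi_1$ for $s\le N$. Then $f$ is a linear combination of products of factors $b^\top\xi_s$ and $\xi_s^\top B\xi_{s'}$. The vectors $b$ and matrices $B$ again come from sets of bounded size, and the matrices do not depend on $x$.

Call a product of at most $3^L$ of the matrices $B$ and their transposes a *word*. The empty word is $I$. Let $\mathcal W$ be the span of the words. By (5), the sum of the diagonal blocks of $\mathbb E\nabla^2f$ is
$$\bar M=\sum_t\mathbb E[f\,(\xi_t\xi_t^\top-I)].$$

Evaluate this by Wick's formula, which sums over pairings of the Gaussian factors. In each pairing, either the two free indices are joined to each other, or each is joined to a vector $b$. The first case gives a multiple of a word. The second gives a multiple of $(\Omega b)(\Omega'b')^\top$ for words $\Omega,\Omega'$.

Consequently there is $d_0=d_0(L,h)$ such that $\dim\mathcal W\le d_0$ and $\operatorname{rank}(\bar M-X)\le d_0$ for some $X\in\mathcal W$.

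Apply Lemma A.2 with its parameter $N$ equal to $1$. Take $m$ to be a constant large enough that $\operatorname{codim}T_m<1$. Then $T_m=\mathbb R$, so $\bar M-X[U_m]$ has rank $\lesssim1$ and Frobenius norm $\lesssim\|\bar M\|_F$.

If $d>d_0$, choose a unit vector $v$ with $\langle W[U_m],Q_v\rangle=0$ for all $W\in\mathcal W$. This choice does not depend on $x$. By (2),
$$\langle\mathbb E\nabla^2f,I_N\otimes Q_v\rangle^2=\langle\bar M-X[U_m],Q_v\rangle^2\lesssim\|\bar M\|_F^2\le N\,\mathbb E\|\nabla^2f\|_F^2.$$
Lemma A.1 gives risk $\gtrsim1/N$.

**(c)** For one layer, require $\Delta_N=0$, which fixes the query token. Also require the $h(N+1)$ affine quantities $\langle c,V_{1a}g^0_s\rangle$ to have zero derivative. Then $f$ is affine along $\Delta$. Its Hessian has rank $\lesssim N$, and Lemma A.1 gives risk $\gtrsim1/N$.

For three layers, use the first reader construction in Section A.1, with $b_t=\mathsf x_{j\ell}/(t-1)$. The shift in the first layer pairs each covariate with its own label. The second layer has constant values, so the shift does not affect it. Reader $(j,\ell)$ obtains
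$$u_t=\frac1{t-1}\Big(\sum_{s<t}x_{sj\ell}\,y_{sj}+x_{tj\ell}\,y_{t-1,j}\Big).$$

In the third layer, place each reader's positional key on the preceding token. Given $w$, the $p$ outputs for coordinate $\ell$ are independent and unbiased. Each has mean squared error $\lesssim1/N$ after averaging over $w$. The risk is therefore $\lesssim1/(Np)=1/n$. ∎
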